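# Convergence theorems by double means for noncommutative mean-demiclosed mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask whether iterations built on the double mean $n^{-2}\sum_{k,l<n}S^kT^l$ need the hypothesis $ST=TS$. Let $S$ and $T$ be quasi-nonexpansive and mean-demiclosed self-mappings of a closed convex subset of a Hilbert space, with a common fixed point. The Atsushiba–Takahashi iteration, with coefficients bounded away from $1$, converges to a common fixed point in finite dimensions. In general it converges weakly outside a set of indices whose reciprocals have a finite sum. In $\ell^2$ the whole sequence can fail to converge weakly, even for nonexpansive mappings. The Halpern type iteration, with nonincreasing coefficients $\alpha_n\in(0,1)$, converges strongly to the nearest common fixed point for all such pairs if and only if $\sum\alpha_n=\infty$ and $n\alpha_n\to0$. The CQ and shrinking projection methods can converge to a point that is not a common fixed point, but a variance term in their half-spaces restores convergence. For three or more mappings, with $n$ powers of each at step $n$, the Mann and Halpern type iterations can fail on an interval.*

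2020 Mathematics Subject Classification: 47H09, 47J26.

Keywords: mean-valued iteration, mean-demiclosed mapping, noncommutative mappings, CQ method, shrinking projection method.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(S)$ is the fixed point set of a mapping $S\colon C\to C$. We call $S$ *nonexpansive* if it is $1$-Lipschitz. For two mappings $S,T\colon C\to C$, consider the *double mean*

$$M_nx=\frac1{n^2}\sum_{k=0}^{n-1}\sum_{l=0}^{n-1}S^kT^lx. \tag{1.1}$$

Its use goes back to the following result of 1998, which we quote for Hilbert spaces.

**Theorem 1.1** ([2]). *Let $S,T\colon C\to C$ be nonexpansive, with $ST=TS$ and $F(S)\cap F(T)\neq\emptyset$. Let $0\le a_n\le a<1$ and $x_1\in C$. Then the sequence*

$$x_{n+1}=a_nx_n+(1-a_n)M_nx_n \tag{1.2}$$

*converges weakly to a common fixed point of $S$ and $T$.*

Shimizu and Takahashi [18] had earlier used a triangular version of (1.1) in the Halpern type iteration

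$$x_{n+1}=\alpha_nu+(1-\alpha_n)M_nx_n. \tag{1.3}$$

For commuting nonexpansive mappings, they obtained strong convergence when $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Double means have since been studied in general Banach spaces [19], for wider classes of mappings [6, 9], and in projection methods [5]. All of these results assume $ST=TS$.

Noncommuting mappings have been handled by changing the iteration; see, for example, [22]. Kondo and Takahashi [13] replaced $M_n$ by a convex combination of the two separate Cesàro means of $S$ and $T$. Kondo [10] isolated the property of these means that is needed and named it *mean-demiclosedness*. In [10, 11] he combined the separate means with the CQ method [15], the shrinking projection method [20], and the half-spaces of Martinez-Yanes and Xu [14].

This leaves a question that, to our knowledge, has not been raised: *what does the double mean itself do when $ST\neq TS$?* One might expect it to forget $T$. Indeed, if $Sx=|x|$ and $Tx=-|x|$ on $\mathbb R$, then $M_nx\to|x|$. However, the terms of (1.1) with $k=0$ form the Cesàro mean of $T$. Their total weight is only $1/n$, but $\sum1/n$ diverges.

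We determine what this small weight achieves for quasi-nonexpansive and mean-demiclosed mappings with a common fixed point.

1. In finite dimensions, Theorem 1.1 holds without commutativity. In general it holds outside a set $E$ of indices with $\sum_{n\in E}1/n<\infty$. In $\ell^2$ this exceptional set cannot be removed, and the bound on its size is optimal.
2. For nonincreasing $\{\alpha_n\}\subset(0,1)$, iteration (1.3) converges strongly to the common fixed point nearest to $u$, for all pairs, exactly when $\sum\alpha_n=\infty$ and $n\alpha_n\to0$.
3. The CQ and shrinking projection methods based on $M_n$ can fail for nonexpansive mappings in $\ell^2$. Both converge strongly once the variance of the points $S^kT^lx_n$ is kept in the half-spaces.

The positive results are proved for any finite number of mappings and for means of any length tending to infinity, under a divergence condition on the weights. This shows that two is the largest number of mappings for which the classical length $n$ suffices in (1.2) and (1.3). That small weights with a divergent sum can enforce a constraint is familiar from block-iterative projection methods [1].

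Section 2 contains the main lemma. Sections 3, 4, and 5 treat the three items above in order, and Section 6 lists what remains open.

## 2. Preliminaries

If $\bar v=\sum_iw_iv_i$ is a finite convex combination in $H$, then

$$\sum_iw_i\|v_i-h\|^2=\|\bar v-h\|^2+\sum_iw_i\|v_i-\bar v\|^2\qquad(h\in H). \tag{2.1}$$

Let $D\subset H$ be nonempty, closed, and convex. The metric projection $p=P_Dx$ is the unique point of $D$ with $\langle x-p,p-h\rangle\ge0$ for all $h\in D$. It satisfies

$$\|x-p\|^2+\|p-h\|^2\le\|x-h\|^2\qquad(h\in D). \tag{2.2}$$

We use Kirszbraun's theorem [8]: a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. We also use the following lemma.

**Lemma 2.1** ([21]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, and $\limsup t_n\le0$. Then $s_n\to0$.*

A mapping $S\colon C\to C$ with $F(S)\ne\emptyset$ is *quasi-nonexpansive* if $\|Sx-q\|\le\|x-q\|$ for $x\in C$ and $q\in F(S)$. In that case $F(S)$ is closed and convex [7]. Put

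$$A^S_N=\frac1N\sum_{l=0}^{N-1}S^l.$$

Following [10], $S$ is *mean-demiclosed* if, for each bounded sequence $\{z_n\}$ in $C$, every weak cluster point of $\{A_n^Sz_n\}$ lies in $F(S)$. Normally 2-generalized hybrid mappings with a fixed point have both properties; see [12] and [11, Section 2]. These include the nonexpansive mappings with a fixed point, as well as some discontinuous mappings.

We first show that mean-demiclosedness passes to convex combinations of means.

**Lemma 2.2.** *Let $S\colon C\to C$ be quasi-nonexpansive and mean-demiclosed, let $B\subset C$ be bounded, and let $m_j\to\infty$. Suppose that $v_j$ is a convex combination of points $A^S_Ny$ with $N\ge m_j$ and $y\in B$. If $v_j\rightharpoonup v$, then $v\in F(S)$.*

*Proof.* Put $p=P_{F(S)}v$ and $g=v-p$. For each $j$, one of the points in the convex combination, say $A^S_{N_j}y_j$, satisfies $\langle A^S_{N_j}y_j,g\rangle\ge\langle v_j,g\rangle$. These points are bounded. After passing to a subsequence, $\{N_j\}$ is strictly increasing and $A^S_{N_j}y_j\rightharpoonup w$.

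Set $z_{N_j}=y_j$, and set $z_n=y_1$ for the other indices. Mean-demiclosedness gives $w\in F(S)$. Hence $\|g\|^2=\langle v-p,g\rangle\le\langle w-p,g\rangle\le0$. □

The convergence theorems are stated under the following assumption.

**(A)** *Here $d\ge2$, the mappings $S_1,\dots,S_d\colon C\to C$ are quasi-nonexpansive and mean-demiclosed, and $F=\bigcap_iF(S_i)\neq\emptyset$. Further, $\{N_n\}$ is a sequence of positive integers tending to infinity, and $\omega_n=N_n^{1-d}$.*

For $\mathbf k\in\{0,\dots,N-1\}^d$, write $S^{\mathbf k}=S_1^{k_1}\cdots S_d^{k_d}$, and define the mean and the variance

$$M_Nx=\frac1{N^d}\sum_{\mathbf k}S^{\mathbf k}x,\qquad V_N(x)=\frac1{N^d}\sum_{\mathbf k}\|S^{\mathbf k}x-M_Nx\|^2 .$$

The *classical case* is $d=2$, $(S_1,S_2)=(S,T)$, and $N_n=n$, so that $\omega_n=1/n$. By (2.1),

$$\|M_Nx-q\|^2+V_N(x)\le\|x-q\|^2\qquad(x\in C,\ q\in F). \tag{2.3}$$

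The next lemma takes the place of commutativity.

**Lemma 2.3.** *Assume (A). Let $\{z_j\}\subset C$ be bounded and let $m_j\to\infty$. If $m_j^{d-1}V_{m_j}(z_j)\to0$ and $M_{m_j}z_j\rightharpoonup v$, then $v\in F$.*

*Proof.* Fix $i\in\{1,\dots,d\}$. Let $M^{(i)}_Nx$ be the average of $S^{\mathbf k}x$ over the $N^{d-i+1}$ indices with $k_1=\dots=k_{i-1}=0$. By the convexity of $\|\cdot\|^2$,

$$\|M_N^{(i)}x-M_Nx\|^2\le N^{i-1}V_N(x)\le N^{d-1}V_N(x).$$

Therefore $M^{(i)}_{m_j}z_j\rightharpoonup v$. Now $M^{(i)}_{m_j}z_j$ is an average of points $A^{S_i}_{m_j}y$ with $y=S_{i+1}^{k_{i+1}}\cdots S_d^{k_d}z_j$. For $q\in F$, all these $y$ satisfy $\|y-q\|\le\sup_j\|z_j-q\|$. Lemma 2.2 yields $v\in F(S_i)$. □

**Example 2.4.** On $C=[-1,1]$, let $S_1x=\dots=S_{d-1}x=|x|$ and $S_dx=-|x|$. These mappings are nonexpansive, and $F=\{0\}$. For $x\in[0,1]$, we have $S^{\mathbf k}x=-x$ if $k_1=\dots=k_{d-1}=0<k_d$, and $S^{\mathbf k}x=x$ otherwise. Thus

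$$M_Nx=(1-\mu_N)x,\qquad \mu_N=\frac{2(N-1)}{N^d}\le\min\Big\{\frac12,\ 2N^{1-d}\Big\}.$$

## 3. Mann type iteration

In this section we prove a convergence theorem with an exceptional set of indices, and then show that this set is unavoidable.

**Theorem 3.1.** *Assume (A). Let $a_n\in[0,1]$ and $x_1\in C$, and define*

$$x_{n+1}=a_nx_n+(1-a_n)M_{N_n}x_n.$$

*Suppose that*

$$\sum_{n=1}^\infty(1-a_n)\omega_n=\infty. \tag{3.1}$$

*Then there are $\widehat x\in F$ and $E\subset\mathbb N$ with $\sum_{n\in E}(1-a_n)\omega_n<\infty$ such that $x_{n+1}\rightharpoonup\widehat x$ as $n\to\infty$, $n\notin E$. If the bounded closed subsets of $C$ are compact, the whole sequence converges strongly to $\widehat x$.*

*Conversely, if (3.1) fails, then in Example 2.4 with $x_1=1$ the sequence converges to a point outside $F$.*

*Proof.* Put

$$\varepsilon_n=\frac{V_{N_n}(x_n)}{\omega_n}+\|x_{n+1}-M_{N_n}x_n\|^2.$$

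Note that $x_{n+1}-M_{N_n}x_n=a_n(x_n-M_{N_n}x_n)$ and $\omega_n\le1$. For $q\in F$, (2.1) and (2.3) therefore give

$$\begin{aligned}\|x_{n+1}-q\|^2&\le\|x_n-q\|^2-(1-a_n)\big(V_{N_n}(x_n)+a_n\|x_n-M_{N_n}x_n\|^2\big)\\&\le\|x_n-q\|^2-(1-a_n)\omega_n\varepsilon_n .\end{aligned}$$

So $\{\|x_n-q\|\}$ is nonincreasing and $\sum(1-a_n)\omega_n\varepsilon_n<\infty$.

Choose positive numbers $\eta_n\to0$ with $\sum(1-a_n)\omega_n\varepsilon_n/\eta_n<\infty$, and let $E=\{n:\varepsilon_n>\eta_n\}$. Then $\sum_{n\in E}(1-a_n)\omega_n<\infty$, and $\mathbb N\setminus E$ is infinite by (3.1). Along $\mathbb N\setminus E$ we have $\varepsilon_n\to0$. By Lemma 2.3, every weak cluster point of $\{x_{n+1}\}_{n\notin E}$ lies in $F$.

We finish with Opial's argument [17]. If $v$ and $w$ are two such cluster points, then $\|x_n-v\|^2-\|x_n-w\|^2$ converges. Hence $\langle x_n,v-w\rangle$ converges, which forces $v=w$. Call this point $\widehat x$. Under the compactness assumption, a subsequence converges strongly to $\widehat x$. So does the whole sequence, because $\{\|x_n-\widehat x\|\}$ is monotone.

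In Example 2.4, $x_{n+1}=\prod_{i\le n}\big(1-(1-a_i)\mu_{N_i}\big)$. This product has a positive limit when (3.1) fails. □

**Corollary 3.2.** *Let $S,T\colon C\to C$ be quasi-nonexpansive and mean-demiclosed with a common fixed point, and let $0\le a_n\le a<1$. Then the sequence (1.2) converges weakly to some $\widehat x\in F(S)\cap F(T)$ outside a set $E$ of indices with $\sum_{n\in E}1/n<\infty$. Its arithmetic means converge weakly to $\widehat x$. If $\dim H<\infty$, then $x_n\to\widehat x$.*

*Proof.* Apply Theorem 3.1 in the classical case and shift $E$ by one. The set $E$ has density zero by Kronecker's lemma. Since $\{x_n\}$ is bounded, the assertion about arithmetic means follows. □

For $d\ge3$ and $N_n=n$, condition (3.1) fails for every choice of $\{a_n\}$. When $\sup a_n<1$, it is restored by the shorter means $N_n=\lceil n^{1/(d-1)}\rceil$. It also matters that the sums in (1.1) start at $0$. If they start at $1$, as in the commutative results of [19], every point of $[0,1]$ is stationary in Example 2.4.

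We now show that Corollary 3.2 is optimal. The use of Kirszbraun's theorem to realize a prescribed orbit follows Genel and Lindenstrauss [4].

**Theorem 3.3.** *Let $0\le a_n\le a<1$, and let $\psi\colon\mathbb N\to(0,\infty)$ be nondecreasing and unbounded. On $H=\ell^2$ there are a linear isometry $T$ and a nonexpansive retraction $S$ onto a closed convex cone, with $F(S)\cap F(T)=\{0\}$, such that for some $x_1$ the sequence (1.2) does not converge weakly. Moreover, for some unit vector $e_0$,*

$$\sum_{n:\ \langle x_n,e_0\rangle\ge3/4}\frac{\psi(n)}n=\infty.$$

*Proof.* We construct a model sequence that makes short visits to $e_0$ and otherwise stays near $e_0^\perp$. The mapping $T$ will record the exponent $l$, and $S$ will convert this record into a small rotation.

*Step 1: the model sequence.* Choose $\lambda_j\ge j^{-2}$ with $\sum\lambda_j<\infty$ and $\sum\lambda_j\psi(2^j)=\infty$. Put

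$$L_j=\lceil\lambda_j2^j\rceil,\qquad\sigma_j=j^{-2},\qquad\delta_j=\frac{7j^4}{(1-a)2^{j}},\qquad c_n=(1-a_n)\frac{n-1}{n^2}.$$

Fix $m\ge2$ so large that $5L_j<2^j$ and $16\delta_j\le\sin\sigma_j$ for all $j\ge m$, and

$$3m\sigma_m+\sum_{j\ge m}\big(3\sigma_j+15L_j2^{-j}+2^{j+2}\delta_j^2\big)\le\frac14. \tag{3.2}$$

Divide $\mathbb N$ into the blocks $B_m=[1,2^{m+1})$ and $B_j=[2^j,2^{j+1})$, $j>m$. Consider the intervals of integers

$$J_j^-=[2^j+L_j,\ 2^j+3L_j)\quad(j>m),\qquad J_j^+=[2^{j+1}-2L_j,\ 2^{j+1})\quad(j\ge m).$$

Let $g_l=\pm\gamma_j^\pm$ on the first half of $J_j^\pm$ and $g_l=\mp\gamma_j^\pm$ on its second half, where $\gamma_j^\pm>0$ is chosen below. Let $g_l=0$ for all other $l\ge0$, and put $G_n=\sum_{l<n}g_l$.

Then $G_n=0$ outside these intervals. On $J_j^\pm$ we have $\pm G_n\ge0$, and $\sum_{n\in J_j^\pm}|G_n|=\gamma_j^\pm L_j^2$. Choose $\gamma_j^\pm$ so that

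$$\sum_{n\in J_j^\pm}c_n|G_n|=\frac\pi2-\sigma_j.$$

On $J_j^\pm$ we have $(1-a)2^{-j-2}\le c_n\le2^{-j}$. Since $L_j\ge2^jj^{-2}$, it follows that $\gamma_j^\pm\le\delta_j$. Hence

$$|g_n|\le\delta_j\le\tfrac1{16}\quad\text{and}\quad|c_nG_n|\le\delta_j\qquad(n\in B_j).$$

Define $\theta_1=\sigma_m$ and $\theta_{n+1}=\theta_n+c_nG_n$. These angles have the following properties:

- $\sigma_j\le\theta_n\le\pi/2$ for $n\in B_j$;
- $\theta_n=\pi/2$ for $2^j\le n\le 2^j+L_j$ and $j>m$;
- $\theta_n=\sigma_j$ for all $n\in B_j$ except at most $5L_j$ indices, each of which is at least $2^j$.

Take an orthonormal basis $\{e_l\}_{l\in\mathbb Z}\cup\{f_j\}_{j\ge m}$ of $H$, and put

$$p_n=\sin\theta_n\,e_0+\cos\theta_n\,f_j\qquad(n\in B_j).$$

This formula is also valid at $n=2^{j+1}$, where $\theta_n=\pi/2$.

*Step 2: the mappings.* Let $K$ be the closed span of the $f_j$. Define the linear isometry $T$ by $Te_l=e_{l+1}$ and $Tf_j=f_j$. Then $F(T)=K$.

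Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{e_0,f_j\}$, and let $W_jx=\langle x,f_j\rangle e_0-\langle x,e_0\rangle f_j$. Put $U_0=I$ and

$$U_l=I+g_lW_j-\kappa_l\Pi_j,\qquad\kappa_l=1-\sqrt{1-g_l^2}\le g_l^2\qquad(l\in B_j).$$

Each $U_l$ is a plane rotation, and so a linear isometry. For $c>0$, consider the closed convex cone

$$\Gamma_c=\{\alpha e_0+y:\ y\in K,\ \alpha\ge c\,\delta_i|\langle y,f_i\rangle|\ \text{ for all }i\ge m\}.$$

Every $p_n$ lies in $\Gamma_{16}$, and $\Gamma_{16}\subset\Gamma_2$.

Let $p=\alpha e_0+y\in\Gamma_{16}$, $l\in B_j$, and $r=U_lp-y$. We claim that

$$\langle r,z\rangle\ge0\quad(z\in\Gamma_2),\qquad y+tr\in\Gamma_2\quad(\tfrac12\le t\le1). \tag{3.3}$$

With $\beta=\langle y,f_j\rangle$, we have $r=\rho e_0+\tau f_j$, where $\rho=(1-\kappa_l)\alpha+g_l\beta$ and $\tau=-g_l\alpha-\kappa_l\beta$. Since $\delta_j|\beta|\le\alpha/16$,

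$$\rho\ge\tfrac78\alpha,\qquad|\tau|\le\tfrac{17}{16}\delta_j\alpha\le2\delta_j\rho.$$

The inequality $|\tau|\le2\delta_j\rho$ gives the first part of (3.3). The second part holds because, for every $i$,

$$2\delta_i|\langle y+tr,f_i\rangle|\le\frac\alpha8+2\delta_j|\tau|\le\frac\alpha4\le t\rho.$$

Now prescribe

$$Sz=z\quad(z\in\Gamma_2),\qquad S(T^lp)=U_lp\quad(p\in\Gamma_{16},\ l\ge1).$$

This prescription preserves norms. To see that it is well defined and nonexpansive, it thus suffices to check that it does not decrease inner products. Let $p'=\alpha'e_0+y'\in\Gamma_{16}$, $l'\ge1$, and $r'=U_{l'}p'-y'$. There are three cases.

- For $z\in\Gamma_2$, (3.3) gives $\langle U_lp,z\rangle\ge\langle y,z\rangle=\langle T^lp,z\rangle$.
- If $l=l'$, then $\langle U_lp,U_lp'\rangle=\langle p,p'\rangle=\langle T^lp,T^lp'\rangle$.
- If $l\ne l'$, then $\langle T^lp,T^{l'}p'\rangle=\langle y,y'\rangle$, and by (3.3),
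$$\langle U_lp,U_{l'}p'\rangle-\langle y,y'\rangle=\langle r,y'+\tfrac12r'\rangle+\langle r',y+\tfrac12r\rangle\ge0.$$

All prescribed values lie in $\Gamma_2$, by (3.3) with $t=1$. Extend $S$ to $H$ by Kirszbraun's theorem and compose with $P_{\Gamma_2}$. The result, still denoted by $S$, is a nonexpansive retraction onto $\Gamma_2$. We have $F(S)\cap F(T)=\Gamma_2\cap K=\{0\}$ and

$$S^kT^lp_n=U_lp_n\qquad(k\ge1,\ l\ge0). \tag{3.4}$$

*Step 3: comparison with the iteration.* Put $R_n=a_nI+(1-a_n)M_n$, which is nonexpansive. Let $n\in B_j$, and let $j(l)$ be the index of the block containing $l$. The numbers $g_l$ sum to zero over each block, so (3.4) gives

$$R_np_n=p_n+c_nG_nW_jp_n+\frac{1-a_n}{n^2}\sum_{l=1}^{n-1}(T^lp_n-p_n)-c_n\sum_{l=1}^{n-1}\kappa_l\Pi_{j(l)}p_n .$$

We estimate the right-hand side in three parts.

- Since $W_jp_n=\cos\theta_n\,e_0-\sin\theta_n\,f_j$, Taylor's formula shows that $p_n+c_nG_nW_jp_n$ is within $\delta_j^2$ of $p_{n+1}$.
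- The next term has norm at most $2(\sin\theta_n)/n$.
- For $i<j$ we have $\|\Pi_ip_n\|=\sin\theta_n$, and $\sum_{i\ge m}2^{i+1}\delta_i^2\le1$ by (3.2). So the last term has norm at most $(\sin\theta_n)/n+\delta_j^2$.

Hence

$$\|R_np_n-p_{n+1}\|\le\frac{3\sin\theta_n}n+2\delta_j^2 .$$

The sum of $1/n$ over $B_j$ is at most $1$ for $j>m$, and at most $m+1$ for $j=m$. The properties of $\theta_n$ and (3.2) therefore give $\sum_n\|R_np_n-p_{n+1}\|\le1/4$.

Take $x_1=p_1$. Since each $R_n$ is nonexpansive, $\|x_n-p_n\|\le1/4$ for all $n$. Consequently $\langle x_n,e_0\rangle\le1/2$ for infinitely many $n$, whereas $\langle x_n,e_0\rangle\ge3/4$ for $2^j\le n<2^j+L_j$ and $j>m$. Thus $\{x_n\}$ has no weak limit. The sum of $\psi(n)/n$ over the latter indices is at least $\frac12\sum_{j>m}\lambda_j\psi(2^j)=\infty$. □

## 4. Halpern type iteration

No exceptional set occurs for (1.3), provided that the anchor has a smaller weight than the terms with $k=0$.

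**Theorem 4.1.** *Assume (A). Let $\alpha_n\in(0,1)$ satisfy $\sum\alpha_n=\infty$ and $\alpha_n/\omega_n\to0$. Given $u,x_1\in C$, define*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)M_{N_n}x_n.$$

*Then $\{x_n\}$ converges strongly to $\widehat u=P_Fu$.*

*Proof.* By (2.3) and induction, $\|x_n-\widehat u\|\le\max\{\|x_1-\widehat u\|,\|u-\widehat u\|\}$. Since $\alpha_n\to0$, it follows that $x_{n+1}-M_{N_n}x_n\to0$. The inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ and (2.3) give

$$\|x_{n+1}-\widehat u\|^2\le(1-\alpha_n)\|x_n-\widehat u\|^2+\alpha_nt_n,$$

where

$$t_n=2\langle u-\widehat u,x_{n+1}-\widehat u\rangle-\frac{1-\alpha_n}{\alpha_n}V_{N_n}(x_n).$$

Suppose that $t_n\ge\varepsilon>0$ along a subsequence. We may assume that $x_{n+1}\rightharpoonup v$ along it. The inner products in $t_n$ are bounded, so $V_{N_n}(x_n)=O(\alpha_n)=o(\omega_n)$ along this subsequence. Lemma 2.3 shows that $v\in F$. Then $\varepsilon\le2\langle u-\widehat u,v-\widehat u\rangle\le0$, a contradiction.

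Hence $\limsup t_n\le0$, and Lemma 2.1 applies. □

**Corollary 4.2.** *For a nonincreasing sequence $\{\alpha_n\}$ in $(0,1)$, the following are equivalent.*

1. *$\sum\alpha_n=\infty$ and $n\alpha_n\to0$.*
2. *Iteration (1.3) converges strongly to $P_{F(S)\cap F(T)}u$ for every $C$, all $u,x_1\in C$, and all quasi-nonexpansive and mean-demiclosed $S,T\colon C\to C$ with a common fixed point.*
3. *The same conclusion holds for nonexpansive mappings on $C=[-1,1]$.*

*Proof.* By Theorem 4.1, only the implication from 3 to 1 needs proof. The choice $S=T=I$, $u=0$, $x_1=1$ gives $\prod(1-\alpha_n)=0$, and so $\sum\alpha_n=\infty$.

In Example 2.4 with $u=x_1=1$, we have $x_n\in[0,1]$, $x_n\to0$, and

$$\alpha_n(1-x_n)\le x_{n+1}-x_n+\mu_nx_n. \tag{4.1}$$

Sum this over $m\le n<2m$ and use $\mu_n\le2/n$. We obtain $\sum_{m\le n<2m}\alpha_n\to0$ as $m\to\infty$. Monotonicity now gives $n\alpha_n\to0$. □

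Two remarks are in order. First, the usual choice $\alpha_n=1/(n+1)$ fails, while $\alpha_n=1/((n+1)\log(n+2))$ succeeds. For $d\ge3$ and $N_n=n$, no sequence in $(0,1)$ succeeds for all nonexpansive mappings on $[-1,1]$. Indeed, then $\sum\mu_n<\infty$, so (4.1) and $x_n\to0$ imply $\sum\alpha_n<\infty$, which the identity mappings rule out.

Second, Corollary 4.2 also holds for the triangular means of [18],

$$\widetilde M_nx=\frac2{n(n+1)}\sum_{k+l<n}S^kT^lx=\sum_{r=1}^n\frac{2r}{n(n+1)}A_r^S(T^{n-r}x).$$

Let $\widetilde V_n$ be the corresponding variance, which satisfies (2.3). The terms with $k=0$ give $\|A_n^Tx-\widetilde M_nx\|^2\le n\widetilde V_n(x)$. The terms with $r<\sqrt n$ have total weight $O(1/n)$. Thus Lemma 2.3 follows from Lemma 2.2 as before. In Example 2.4, $\mu_n$ becomes $4(n-1)/(n(n+1))\le\min\{2/3,4/n\}$, and the proofs above are otherwise unchanged.

## 5. CQ and shrinking projection methods

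Martinez-Yanes and Xu [14] included a correction term in the half-spaces of the CQ method. We do the same with the variance. The proof follows the pattern of [3, 15, 20], except that common fixed points are identified only along a subsequence.

**Theorem 5.1.** *Assume (A), $\sum\omega_n=\infty$, and $0\le a_n\le a<1$. Given $x_1=x\in C$, define*

$$\begin{aligned}y_n&=a_nx_n+(1-a_n)M_{N_n}x_n,\\C_n&=\{h\in C:\|y_n-h\|^2\le\|x_n-h\|^2-(1-a_n)V_{N_n}(x_n)\},\\Q_n&=\{h\in C:\langle x-x_n,x_n-h\rangle\ge0\},\\x_{n+1}&=P_{D_n}x,\end{aligned}$$

*where either $D_n=C_n\cap Q_n$ for all $n$ (CQ method), or $D_n=C_1\cap\dots\cap C_n$ for all $n$ (shrinking projection method). Then $\{x_n\}$ converges strongly to $\widehat x=P_Fx$.*

*Proof.* The sets $C_n$ and $Q_n$ are closed and convex, and $F\subset C_n$ by (2.3) and the convexity of $\|\cdot\|^2$. We have $Q_1=C$, and $x_{n+1}=P_{D_n}x$ implies $D_n\subset Q_{n+1}$. By induction, both methods are well defined and $F\subset D_n\subset C_n\cap Q_n$.

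Since $x_n=P_{Q_n}x$, (2.2) gives

$$\|x-x_n\|^2+\|x_n-x_{n+1}\|^2\le\|x-x_{n+1}\|^2\le\|x-\widehat x\|^2.$$

Therefore $\{\|x-x_n\|\}$ converges and $\sum\|x_n-x_{n+1}\|^2<\infty$. From $x_{n+1}\in C_n$ we obtain

$$(1-a)V_{N_n}(x_n)\le\|x_n-x_{n+1}\|^2,\qquad(1-a)\|x_n-M_{N_n}x_n\|\le2\|x_n-x_{n+1}\|.$$

As $\sum\omega_n=\infty$, there is a subsequence along which $V_{N_n}(x_n)/\omega_n\to0$ and $x_n\rightharpoonup v$. Lemma 2.3 gives $v\in F$, so

$$\|x-\widehat x\|\le\|x-v\|\le\lim_n\|x-x_n\|\le\|x-\widehat x\|.$$

Finally, $\widehat x\in Q_n$ and (2.2) give $\|x_n-\widehat x\|^2\le\|x-\widehat x\|^2-\|x-x_n\|^2\to0$. □

The theorem covers the classical case, and there the variance term cannot be dropped. In the following example, each step after the twentieth opens a new coordinate, as in the usual lower bounds for first-order methods [16].

**Theorem 5.2.** *Consider the two methods of Theorem 5.1 in the classical case, with $C=H=\ell^2$, $a_n=0$, and the usual half-spaces*

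$$C_n=\{h:\|M_nx_n-h\|\le\|x_n-h\|\}.$$

*There are nonexpansive mappings $S,T$ with a common fixed point, and a starting point, for which both methods converge strongly to a point outside $F(T)$.*

*Proof.* We define the sequence first and the mappings afterwards.

*Step 1: the sequence.* For $n\ge2$, put $\gamma_n=1/(n-1)$ and $\kappa_n=(n-1)^2/(2n^2)$. Let $r_n=0$ for $n\ge21$, and define backwards

$$r_n=\frac{2n^2r_{n+1}+2(n-1)}{n^2+1}\qquad(1\le n\le20).$$

Then $r_1=r_2$, $r_{20}=38/401$, and $r_n\ge\frac85r_{n+1}$ for $2\le n\le19$. Hence $R:=r_1>100$. The recursion can be rewritten as

$$r_n-r_{n+1}=\kappa_n\big(r_n+2\gamma_n(1+r_n)\big)\qquad(2\le n\le20). \tag{5.1}$$

Take an orthonormal basis $e_0,e_{21},e_{22},\dots$ of $H$. Let $\xi_n=0$ for $n\le21$. For $n\ge21$, put

$$\tau_n=\frac{2\gamma_n}R,\qquad s_n=\kappa_n\gamma_n\Big(5+\frac{4\|\xi_n\|^2}{R^2}\Big),\qquad\xi_{n+1}=\xi_n+s_ne_n.$$

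For $n\ge21$ we have $\frac25\le\kappa_n\le\frac12$ and $9\sum_{i\ge n}\gamma_i^2\le10\gamma_n\le\frac12$. By induction,

$$2\gamma_n\le s_n\le3\gamma_n,\qquad\|\xi_m-\xi_n\|^2\le10\gamma_n\le\tfrac12\qquad(21\le n\le m). \tag{5.2}$$

Let $\xi=\lim\xi_n$, and define

$$x_n=(1+r_n)e_0+\xi_n-\xi,\qquad w_n=\begin{cases}x_{21},&n\le20,\\x_n+\gamma_ne_n+\tau_n\xi_n,&n\ge21.\end{cases}$$

Both sequences converge to $e_0$.

*Step 2: the mappings.* We claim that

$$\|w_n-w_m\|\le\|x_n-x_m\|\qquad(n<m). \tag{5.3}$$

This is trivial for $m\le20$. If $n\le20<m$, then

$$\|w_m-w_n\|^2=(1+\tau_m)^2\|\xi_m\|^2+\gamma_m^2\le\|\xi_m\|^2+\tfrac1{250}\le\|\xi_m\|^2+r_n^2=\|x_m-x_n\|^2.$$

If $21\le n<m$, then $x_m-x_n=\xi_m-\xi_n$ and

$$w_m-w_n=(1+\tau_m)(\xi_m-\xi_n)-(\tau_n-\tau_m)\xi_n+\gamma_me_m-\gamma_ne_n.$$

By (5.2),

$$\begin{aligned}\|w_m-w_n\|^2-\|x_m-x_n\|^2&\le30\tau_n\gamma_n+\tfrac12\tau_n^2+2\gamma_n^2-2s_n\gamma_n\\&\le\Big(\frac{60}R+\frac2{R^2}-2\Big)\gamma_n^2<0.\end{aligned}$$

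This proves (5.3).

Letting $m\to\infty$ gives $\|w_n-e_0\|\le\|x_n-e_0\|$. For $n\ge21$, both differences are orthogonal to $e_0$. It follows that $\|w_n\|\le\|x_n\|$ for $n\ge21$, and this inequality is clear for $n\le20$. Moreover, every $x_n$ and every $w_n$ has the form $te_0+y$ with $t\ge1$, $y\perp e_0$, and $\|y\|\le1$. For $w_n$ we have $t=1$.

Define the nonexpansive mapping $T(te_0+y)=-|t|e_0+y$ for $y\perp e_0$. Prescribe that $S$ fixes $0$, all $x_n$, and all $w_n$, and that $S(Tx_n)=w_n$. If $z=te_0+y$ is one of the points $x_m$ or $w_m$, then

$$\|w_n-z\|^2\le(t-1)^2+4\le(t+1)^2\le\|Tx_n-z\|^2.$$

Together with (5.3) and $\|w_n\|\le\|Tx_n\|$, this shows that the prescription is nonexpansive. Extend $S$ to $H$ by Kirszbraun's theorem. Then $0\in F(S)\cap F(T)$, but $e_0\notin F(T)$.

*Step 3: both methods generate $\{x_n\}$.* Start from $x=x_1$. Since $M_1=I$, the first step gives $x_2=x_1$. For $n\ge2$, counting the terms in (1.1) yields

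$$x_n-M_nx_n=2\kappa_nv_n,\qquad v_n=x_n-w_n+2\gamma_n(1+r_n)e_0.$$

Hence $C_n=\{h:\langle v_n,x_n-h\rangle\ge\kappa_n\|v_n\|^2\}$.

Let $2\le n\le20$. By (5.1), $C_n=\{h:\langle h,e_0\rangle\le1+r_{n+1}\}$. Thus $C_n$ contains $x_m$ for all $m>n$, and $x_{n+1}=P_{C_n}x=P_{C_n\cap Q_n}x$.

Let $n\ge21$. Then $x-x_n=Re_0-\xi_n$ and $v_n=\tau_n(x-x_n)-\gamma_ne_n$. By the definition of $s_n$, we have $\kappa_n\|v_n\|^2=\gamma_ns_n$. For $m>n$,

$$\langle x-x_n,x_n-x_m\rangle=0,\qquad\langle v_n,x_n-x_m\rangle=\gamma_ns_n.$$

So $x_m$ lies on the boundaries of both $Q_n$ and $C_n$. Furthermore,

$$x-x_{n+1}=\Big(1-\frac{2s_n}R\Big)(x-x_n)+\frac{s_n}{\gamma_n}v_n$$

is a nonnegative combination of the outer normals of these two half-spaces. Therefore $x_{n+1}=P_{C_n\cap Q_n}x$, and the CQ method generates $\{x_n\}$.

We have also seen that $x_{n+1}\in C_1\cap\dots\cap C_n$. If $x_n$ is the projection of $x$ onto $C_1\cap\dots\cap C_{n-1}$, then $C_1\cap\dots\cap C_n\subset C_n\cap Q_n$, so $x_{n+1}$ is the projection of $x$ onto $C_1\cap\dots\cap C_n$. By induction, the shrinking projection method generates the same sequence. Its limit is $e_0\notin F(T)$. □

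## 6. Concluding Remarks

For two quasi-nonexpansive and mean-demiclosed mappings with a common fixed point, much of the role of commutativity in the double mean can be taken over by the divergence of the harmonic series. The cost depends on the method. The Mann type iteration acquires a thin exceptional set in infinite dimensions. The Halpern type iteration needs smaller coefficients, and the projection methods need a correction term.

Three questions are not settled here. We do not know whether the failure in Theorem 5.2 can occur in finite dimensions. Corollary 4.2 does not characterize the admissible nonmonotone sequences $\{\alpha_n\}$. Finally, Theorem 1.1 was originally proved in a class of uniformly convex Banach spaces, which we have not treated.
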